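# Any Coupling of the Metropolis–Hastings Algorithm Can Be Made Maximal Without Delaying Meeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal coupling of the Metropolis–Hastings algorithm gives two chains the best chance of meeting at the next iteration. Such chains can nevertheless meet later than they would under a non-maximal coupling, and maximality and contraction are often treated as competing goals. This paper gives an algorithm that converts any Markovian coupling into a maximal one without increasing the expected distance between the next states in any metric. When the algorithm carries auxiliary states from one iteration to the next, its meeting time is stochastically smaller than that of the original coupling, and on average it uses no more draws. Without auxiliary states the worst-case mean meeting time at most doubles, and for general kernels this factor is best possible. It follows that Markovian couplings which minimize the mean meeting time are maximal at every step.

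## 1 Introduction

The Metropolis–Hastings (MH) algorithm (Metropolis et al., 1953; Hastings, 1970) underlies much of Markov chain Monte Carlo. Running two coupled copies of it until they meet yields convergence diagnostics (Johnson, 1998; Biswas et al., 2019) and unbiased estimators (Jacob et al., 2020). These methods work best when the chains meet early.

O'Leary, Wang and Jacob (2021) constructed implementable MH couplings that maximize the probability of meeting at each iteration, and O'Leary and Wang (2021) characterized all couplings with this property. The benefit of maximality has remained unclear. In the experiments of the first paper, a maximal coupling appeared to be slower in high dimensions than the non-maximal coupling it refines. Papp and Sherlock (2022) recommend aiming for contraction instead, and switching to a coupling that allows meetings once the chains are close; see also Biswas et al. (2022). Moulos (2020) proves that maximality is optimal for two-state chains and cautions that it may be too greedy in general.

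We ask whether maximality has to cost anything. Given an arbitrary coupling, perhaps one carefully designed for the target, can we implement a maximal coupling that is at least as good? We show that we can, without knowing why the given coupling works or which metric it contracts.

Our construction combines three existing ideas. Its basic step is the local stopping rule of Lovász and Winkler (1995), a form of Skorokhod embedding for Markov chains (Rost, 1971), applied to the conditional law of one chain's move given the other's. Its auxiliary states are joined as in path coupling (Bubley and Dyer, 1997). The bound it attains is that of one-shot coupling (Roberts and Rosenthal, 2002), now at all times simultaneously.

For one fixed metric, it is a classical consequence of Kantorovich–Rubinstein duality that some optimal transport plan is maximal (Villani, 2009). On finite spaces, our statement about optimal couplings can also be derived along these lines, using dynamic programming (Moulos, 2020) and the metric property of its value function (cf. Chen et al., 2012). That route requires solving transport problems with an unknown cost. To our knowledge, the implementable conversion and its guarantees on meeting times are new.

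In Section 2 we fix the setting and show that existing maximal couplings can be exponentially slower than the standard non-maximal one. Section 3 introduces relay couplings and proves our main result, Proposition 3. Section 4 gives a bounded-cost implementation for Gaussian proposals and a matching lower bound for conversions without memory. Section 5 discusses limitations and open questions.

## 2 Metropolis–Hastings Couplings

### 2.1 Setting and Definitions

We write $\wedge$ for the minimum of two numbers or two measures, and $h\mu$ for the measure with density $h$ with respect to $\mu$. Let $P$ be a Markov kernel on a Polish space $\mathcal X$, and set
$$D(x,y)=\|P(x,\cdot)-P(y,\cdot)\|_{\mathrm{TV}}.$$
A coupling $(X,Y)$ of $P(x,\cdot)$ and $P(y,\cdot)$ satisfies $\mathbb P(X\ne Y)\ge D(x,y)$, and it is *maximal* if equality holds. We use this word only in its one-step sense.

We assume that we can draw from $P$ and evaluate a jointly measurable function $\alpha_{xy}(z)\in[0,1]$ such that
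$$\alpha_{xy}\,P(x,\cdot)=P(x,\cdot)\wedge P(y,\cdot).$$
Consider an MH kernel with non-atomic proposal density $q$ and acceptance probability $a$, and put $f=qa$. For $x\ne y$ we can take $\alpha_{xy}(x)=0$ and $\alpha_{xy}(z)=1\wedge\big(f(y,z)/f(x,z)\big)$ for $z\neq x$.

The *base coupling* is a kernel $\bar P$ on $\mathcal X\times\mathcal X$ such that $\bar P((x,y),\cdot)$ couples $P(x,\cdot)$ with $P(y,\cdot)$ and gives $X=Y$ when $x=y$. We factor it as
$$\bar P((x,y),\mathrm dz\,\mathrm dz')=P(x,\mathrm dz)\,K_{xy}(z,\mathrm dz').$$
Our algorithms use $\bar P$ only through *conditional draws* from $K_{xy}(z,\cdot)$. One step of the base coupling amounts to one draw from $P$ and one conditional draw.

A *cost* is a measurable function $c:\mathcal X\times\mathcal X\to[0,\infty]$ that vanishes on the diagonal $\Delta$. If $c$ is a cost, then so is $\bar Pc$. Examples are $D$, the indicator $\iota(x,y)=1(x\ne y)$, and the *maximality gap* $g=\bar P\iota-D$.

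Let $\tau$ be the meeting time of the base coupling started from $(x,y)$, so that $\mathbb P(\tau>t)=\bar P^t\iota(x,y)$. Define
$$V=\sum_{t\ge0}\bar P^t\iota,\qquad W=\iota+\sum_{t\ge0}\bar P^tD,\qquad\text{so that}\qquad V=W+\sum_{t\ge0}\bar P^tg.\tag{1}$$
Thus $W(x,y)\le V(x,y)=\mathbb E\tau$. The function $W$ can be finite even if the base chains never meet, provided that they approach each other quickly. We write $V^*$ and $W^*$ for the suprema of $V$ and $W$.

### 2.2 Status Quo: Maximality at a Price

We follow the notation of O'Leary, Wang and Jacob (2021). The standard coupling $\bar P_{\mathrm{SQ}}$ draws proposals $(x',y')$ from a maximal coupling and accepts or rejects them with a common uniform variable $U$. For spherical Gaussian proposals the usual choice is $\bar Q_{\mathrm{MR}}$. It sets $y'=x'$ with probability $1\wedge(q(y,x')/q(x,x'))$, and otherwise reflects $x'$ in the hyperplane bisecting the two proposal means.

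Conditional draws for $\bar P_{\mathrm{SQ}}$ are simple. Given $X=z\ne x$, we set $x'=z$, draw $U$ uniformly on $[0,a(x,z)]$, and complete the step as usual. Given $X=x$, we draw pairs $(x',U)$ until one is rejected, and complete the step with that pair.

We will compare $\bar P_{\mathrm{SQ}}$ with two maximal couplings from the same paper. Under $\bar P_{\mathrm{MI}}$, the states $X$ and $Y$ are independent given $X\ne Y$. Under $\bar P_{\mathrm C}$, a common proposal $z$ is accepted by the two chains with maximally coupled indicators, whose means are
$$1\wedge\frac{f(x,z)}{q(x,z)\wedge q(y,z)}\qquad\text{and}\qquad 1\wedge\frac{f(y,z)}{q(x,z)\wedge q(y,z)}.$$
Distinct proposals are accepted at reduced rates, which restores the marginals. Both constructions can destroy a good feature of $\bar P_{\mathrm{SQ}}$.

**Proposition 1.** *There are constants $M,c_0>0$ such that the following holds for all $L\ge M$. Consider MH with proposals $\mathrm N(z,I_2)$ and target $\pi(u,v)\propto e^{|v|}$ on $[-1,1]\times[-L,L]$, started from $x=(\frac12,M)$ and $y=(-\frac12,M)$. Under $\bar P_{\mathrm{SQ}}$ with $\bar Q_{\mathrm{MR}}$, the mean meeting time is at most $105$. Under $\bar P_{\mathrm C}$ with $\bar Q_{\mathrm{MR}}$, and under $\bar P_{\mathrm{MI}}$, the meeting time exceeds $c_0e^{L/2}$ with probability at least $c_0$.*

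The proof is in Appendix A.1. In this example $\bar P_{\mathrm{SQ}}$ keeps the chains at the same height, while the other two couplings can send them to different modes.

## 3 Relay Couplings

A maximal coupling reserves the mass shared by $P(x,\cdot)$ and $P(y,\cdot)$ for meetings. Suppose that $X$ falls outside this mass, and that the base coupling suggests a partner $Z$ inside it. We cannot use $Z$ as the value of $Y$. But $Z$ is also a possible value of $X$, so we can pass it back to the base coupling and ask for another partner. We repeat this until the suggestion falls outside the shared mass. The intermediate points form a path from $X$ to $Y$ whose links were all produced by the base coupling.

### 3.1 $\bar P_{\mathrm R}$, a Maximal Coupling that Inherits Contraction

A *path* is a finite sequence $\omega=(\omega_0,\dots,\omega_n)$ in $\mathcal X$ whose consecutive entries differ. We write $|\omega|=n$ for its number of links. For a cost $c$ we write $c(\omega)=\sum_{i=1}^nc(\omega_{i-1},\omega_i)$, so that $\iota(\omega)=|\omega|$. Algorithm 1 is stated for a general path, but this subsection only needs the case $\omega=(x,y)$.

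> **Algorithm 1.** Relay step from a path $\omega=(\omega_0,\dots,\omega_n)$ with endpoints $x\neq y$
>
> 1. Draw $X\sim P(x,\cdot)$, and set $Z=X$ and $\omega'=(X)$.
> 2. With probability $\alpha_{xy}(X)$, go to Step 5.
> 3. For $i=1,\dots,n$, replace $Z$ by a draw from $K_{\omega_{i-1}\omega_i}(Z,\cdot)$, and append it to $\omega'$ if it differs from the last entry.
> 4. With probability $\alpha_{yx}(Z)$, go to Step 3.
> 5. Set $Y=Z$ and return $\omega'$, a path from $X$ to $Y$.

We call one execution of Step 3 a *sweep*.

**Lemma 1.** *The expected number of sweeps is at most one. The pair $(X,Y)$ is a maximal coupling of $P(x,\cdot)$ and $P(y,\cdot)$, and almost surely $X=Y$ if and only if $|\omega'|=0$. For every cost $c$,*
$$\mathbb E\,c(\omega')\le(\bar Pc)(\omega).\tag{2}$$

*Proof.* Put $\mu=P(x,\cdot)$, $\nu=P(y,\cdot)$ and $\beta=\alpha_{yx}$, so that $\beta\nu=\mu\wedge\nu$. Let $K_i=K_{\omega_{i-1}\omega_i}$ and $K=K_1\cdots K_n$. Then $\mu K_1\cdots K_i=P(\omega_i,\cdot)$, and in particular $\mu K=\nu$.

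Let $\eta_j(A)$ be the probability that a $j$th sweep occurs and starts with $Z\in A$. We have
$$\eta_1=\mu-\mu\wedge\nu,\qquad \eta_{j+1}=\beta(\eta_jK).$$
The partial sums $H_j=\eta_1+\dots+\eta_j$ satisfy $H_j\le\mu$ by induction, because
$$H_{j+1}=\eta_1+\beta(H_jK)\le\eta_1+\beta\nu=\mu .$$
Hence $H=\sum_j\eta_j\le\mu$. The expected number of sweeps is $H(\mathcal X)\le1$, so the algorithm terminates almost surely.

On the event that no sweep occurs, $X=Y$ has law $\mu\wedge\nu$. On the complementary event, which has probability $D(x,y)$, the law of $Y$ is
$$(1-\beta)(HK)\le(1-\beta)\nu=\nu-\mu\wedge\nu .$$
Both sides have mass $D(x,y)$, so they are equal, and $Y\sim\nu$. On the same event $X$ has law $\mu-\mu\wedge\nu$. These two residual measures are mutually singular, so $X\ne Y$ almost surely on that event. This proves the claims about $(X,Y)$.

Finally, summed over all sweeps, the inputs to $K_i$ have expected counting measure
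$$HK_1\cdots K_{i-1}\le P(\omega_{i-1},\cdot).\tag{3}$$
The input–output pairs of $K_i$ therefore have expected counting measure at most $\bar P((\omega_{i-1},\omega_i),\cdot)$. Integrating $c$ and summing over $i$ gives (2). ∎

For $x\ne y$, let $\bar P_{\mathrm R}((x,y),\cdot)$ be the law of $(X,Y)$ when $\omega=(x,y)$. For $x=y$, let it agree with $\bar P$. By Lemma 1 this is a maximal Markovian coupling.

**Proposition 2.** *Let $\rho$ be any cost that satisfies the triangle inequality. Then $\bar P_{\mathrm R}\rho\le\bar P\rho$. If in addition $\bar P\rho\le\lambda\rho$ and $D\le C\rho$, then the meeting time $\tau_1$ of $\bar P_{\mathrm R}$ satisfies*
$$\mathbb P(\tau_1>t)\le C\lambda^{t-1}\rho(x,y),\qquad t\ge1 .$$
*Moreover, $\|\bar P_{\mathrm R}((x,y),\cdot)-\bar P((x,y),\cdot)\|_{\mathrm{TV}}\le2g(x,y)$ for all $x,y$.*

*Proof.* The first claim follows from $\rho(X,Y)\le\rho(\omega')$ and (2). By maximality $\mathbb P(\tau_1>t)=\bar P_{\mathrm R}^{t-1}D(x,y)$, which gives the second.

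For the third, (2) with $c=\iota$ gives
$$\mathbb P(|\omega'|\ge2)\le\mathbb E|\omega'|-\mathbb P(|\omega'|\ge1)\le g(x,y).\tag{4}$$
Fix a measurable $A\subset\mathcal X\times\mathcal X$ and suppress $(x,y)$. Combining (4) with (2) for $c=1_{A\setminus\Delta}$ yields $\bar P_{\mathrm R}(A\setminus\Delta)\le\bar P(A\setminus\Delta)+g$. On $\Delta$, the measure $\bar P_{\mathrm R}$ equals $\mu\wedge\nu$, which dominates $\bar P$ and exceeds it in mass by $g$. Hence $\bar P_{\mathrm R}(A)\le\bar P(A)+2g$. ∎

The algorithm does not involve $\rho$, so one coupling serves for all metrics at once. It turns contraction into exact meeting at the same rate, with no switching threshold to tune. It also leaves the base coupling unchanged wherever that is already maximal.

The triangle inequality cannot be dropped. If $\mu$ and $\nu$ are uniform on $\{1,2\}$ and $\{2,3\}$, their only maximal coupling has expected cost $c(1,3)/2$, while another coupling has expected cost $(c(1,2)+c(2,3))/2$. Maximality can thus conflict with reducing the expected *squared* distance, the objective used by Papp and Sherlock (2022).

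### 3.2 Earlier Meetings from Relays with Memory

The mean meeting time of the base coupling need not satisfy the triangle inequality. The base coupling may handle every link of $\omega'$ well and its two endpoints badly. We therefore keep the path and use it at the next iteration, up to a limit of $m\in\{1,2,\dots,\infty\}$ links.

> **Algorithm 2.** Relay coupling with memory $m$, started from $x\ne y$
>
> 1. Set $\omega^0=(x,y)$.
> 2. For $t=0,1,2,\dots$
>    - (a) Let $X_t$ and $Y_t$ be the first and last entries of $\omega^t$.
>    - (b) If $|\omega^t|=0$, let $\omega^{t+1}$ consist of one draw from $P(X_t,\cdot)$.
>    - (c) Otherwise obtain $\omega^{t+1}$ by applying Algorithm 1 to $\omega^t$.
>    - (d) If $|\omega^{t+1}|>m$, *reset* it by deleting all entries but the first and last.

By Lemma 1, given everything up to time $t$, the pair $(X_{t+1},Y_{t+1})$ is a maximal coupling of $P(X_t,\cdot)$ and $P(Y_t,\cdot)$. In particular both chains have kernel $P$, and they stay together after meeting. For $m=1$ the pair is a Markov chain with kernel $\bar P_{\mathrm R}$. Let $\tau_m$ be the meeting time and $N_m$ the total number of conditional draws.

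**Proposition 3.** *For every base coupling and all $x\ne y$, the following hold.*

*(a) For all $t\ge1$,*
$$\mathbb P(\tau_\infty>t)\le\bar P^{t-1}D(x,y)\le\mathbb P(\tau>t).$$
*Moreover $\mathbb E\tau_\infty\le W(x,y)$ and $\mathbb EN_\infty\le\mathbb E\tau$.*

*(b) For finite $m$, we have $\mathbb P(\tau_m>t)\le\mathbb P(\tau_\infty>t)+1/(m+1)$ for all $t$, and*
$$\mathbb E\tau_m\le W(x,y)+\frac{W^*}{m},\qquad \mathbb EN_m\le\Big(V(x,y)+\frac{V^*}{m}\Big)\wedge m\,\mathbb E\tau_m .$$

*(c) Suppose that a finite measurable function $h\ge0$ and a constant $b\ge0$ satisfy $Ph^2\le h^2+b$ and $W(z,z')\le h(z)+h(z')$ for all $z,z'$. Then for finite $m$, with $\epsilon_m=1/(\sqrt{m+1}-1)$,*
$$\sqrt{\mathbb E\tau_m}\le\sqrt{W(x,y)+\epsilon_m(h(x)+h(y))}+2\epsilon_m\sqrt b .$$

*Proof.* Take $m=\infty$. Applying (2) to the costs $c,\bar Pc,\bar P^2c,\dots$ in turn gives
$$\mathbb E\,c(\omega^t)\le\bar P^tc(x,y)\tag{5}$$
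for every cost $c$. By maximality, the triangle inequality for $D$, and (5),
$$\mathbb P(\tau_\infty>t)=\mathbb E\,D(X_{t-1},Y_{t-1})\le\mathbb E\,D(\omega^{t-1})\le\bar P^{t-1}D(x,y).$$
Since $D\le\bar P\iota$, the right side is at most $\mathbb P(\tau>t)$. Summing over $t$ gives $\mathbb E\tau_\infty\le W(x,y)$.

A sweep along $\omega^t$ uses $|\omega^t|$ conditional draws, and given $\omega^t$ the expected number of sweeps is at most one. So (5) with $c=\iota$ gives $\mathbb EN_\infty\le\sum_t\mathbb E|\omega^t|\le V(x,y)$. This proves (a).

Still with $m=\infty$, inequality (2) and $\bar P\iota\le\iota$ show that $|\omega^t|$ is a nonnegative supermartingale started at $1$. By the maximal inequality, it ever reaches a level $k$ or higher with probability at most $1/k$.

Now let $m$ be finite. Put $R_0=0$, and let $R_j$ be the index $t$ of the $j$th path $\omega^t$ to be reset, or $\infty$ if there is none. Until the first reset the algorithm agrees with the one for $m=\infty$. Hence $\mathbb P(R_1<\infty)\le1/(m+1)$, which gives the tail bound in (b).

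Each reset restarts the algorithm from a pair of distinct points, so
$$\mathbb P(R_j<\infty)\le(m+1)^{-j}.\tag{6}$$
The expected number of resets is therefore at most $1/m$. The period from $R_j$ to $R_{j+1}\wedge\tau_m$ is an initial segment of a run with $m=\infty$ from $(X_{R_j},Y_{R_j})$. By (a), its conditional mean length is at most $W(X_{R_j},Y_{R_j})$, and it uses at most $V(X_{R_j},Y_{R_j})$ conditional draws on average. Summing over $j$ gives the bounds involving $W^*$ and $V^*$. The bound $m\,\mathbb E\tau_m$ holds because $|\omega^t|\le m\,1(\tau_m>t)$.

Part (c) is proved in Appendix A.2. ∎

With $m=\infty$, then, the relay uses on average no more draws of either kind before meeting than the base coupling does. Its additional work is at most two evaluations of $\alpha$ per iteration on average. Part (a) can be integrated over any initial distribution, so it applies to lagged chains. In particular, it can only tighten the total variation bounds of Biswas et al. (2019), which are expectations of increasing functions of the meeting time.

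Part (b) shows that memory $m$ increases the worst-case mean meeting time by a factor of at most $1+1/m$. Part (c) covers cases with $W^*=\infty$, as is typical on unbounded spaces. Under its assumptions $\mathbb E\tau_m$ is finite for every $m$, and $\mathbb E\tau_m\le W(x,y)+O(m^{-1/2})$.

### 3.3 Optimal Markovian Couplings Are Maximal

If we give up implementability and consider only the mean, the memory can be averaged out.

**Proposition 4.** *Suppose that $x\ne y$ and $V(x,y)<\infty$. Then some maximal Markovian coupling has mean meeting time from $(x,y)$ at most*
$$V(x,y)-\sum_{t\ge0}\bar P^tg(x,y).$$
*Consequently, if $\bar P$ minimizes the mean meeting time from $(x,y)$ among Markovian couplings, then almost surely it is maximal at every pair it visits.*

*Proof.* Run Algorithm 2 with $m=\infty$, and write $\Xi_t=(X_t,Y_t)$. Define
$$J(A\times B)=\sum_{t\ge0}\mathbb P(\Xi_t\in A,\ \Xi_{t+1}\in B,\ \tau_\infty>t).$$
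This is a finite measure of mass $\mathbb E\tau_\infty$. Disintegrate it as $J(\mathrm d\xi,\mathrm d\xi')=\Lambda(\mathrm d\xi)\bar P'(\xi,\mathrm d\xi')$.

Being a maximal coupling amounts to countably many linear conditions, on the two marginals and on the mass of $\Delta$. They hold for the conditional law of $\xi'$ given $\xi$ in each summand of $J$. Hence they hold for $\bar P'(\xi,\cdot)$ at $\Lambda$-almost every $\xi$. On the exceptional set and on $\Delta$, redefine $\bar P'$ to be $\bar P_{\mathrm R}$.

Let $\bar P'_\circ(\xi,B)=\bar P'(\xi,B\setminus\Delta)$. By construction $\Lambda=\delta_{(x,y)}+\Lambda\bar P'_\circ$, and iterating gives $\Lambda\ge\sum_t\delta_{(x,y)}(\bar P'_\circ)^t$. The mass of the right side is the mean meeting time under $\bar P'$. The mass of the left side is at most $W(x,y)$, so the first claim follows from (1). For a minimizer it forces $\bar P^tg(x,y)=0$ for all $t$. ∎

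## 4 Examples

### 4.1 Independent and Reflection Couplings

Two familiar maximal couplings are relays. If the base coupling moves distinct states independently, then $K_{xy}(z,\cdot)=P(y,\cdot)$, and Algorithm 1 with one link is the rejection sampler for $\bar P_{\mathrm{MI}}$. Suppose instead that the two laws are spherical Gaussians of equal variance, and that the base coupling always applies the reflection $T$ that exchanges them. Then the relay alternates between $X$ and $TX$ and can only stop at $TX$, which gives $\bar Q_{\mathrm{MR}}$.

Now take the base coupling to be $\bar P_{\mathrm{SQ}}$, and let $r(x)$ be the rejection probability at $x$. A conditional draw from $K_{xy}(x,\cdot)$ uses $1/r(x)$ proposals on average. By (3), the expected number of such draws is at most $r(x)$. They therefore add at most one proposal per link and iteration on average.

With $\bar Q_{\mathrm{MR}}$ and $m=1$ the cost is bounded deterministically. Let $x'$ be the proposal used in Step 1. If it is rejected, we can reuse it and its uniform variable for the first conditional draw. In either case that draw lies in $\{x',Tx',y\}$. The relay stops if it reaches $y$, since $\alpha_{yx}(y)=0$. From $z\in\{x',Tx'\}$ it moves to $z$, $Tz$ or $y$.

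The loop is thus an absorbing chain with at most two transient states, and its outcome can be sampled by solving a linear system of size at most two. The only new target evaluations are at $x'$ and $Tx'$, the two points that $\bar P_{\mathrm{SQ}}$ itself may use. For random walk MH and the Metropolis-adjusted Langevin algorithm, we obtain a maximal Markovian coupling of bounded cost that contracts at least as well as $\bar P_{\mathrm{SQ}}$, over one step, in every metric.

In the example of Proposition 1, the gap $g$ vanishes at every pair that $\bar P_{\mathrm{SQ}}$ visits. By Proposition 2 and (4), its relay coincides with it for every $m$, and has mean meeting time at most $105$.

### 4.2 A Chain on Which Memory Is Needed

By Proposition 3(b), the mean meeting time of $\bar P_{\mathrm R}$ is at most $2V^*$. We now show that no conversion which looks only at the current step has a better guarantee.

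A *myopic rule* $\Phi$ assigns to each finite set $\mathcal X$, each pair $(x,y)$ and each distribution $\gamma$ on $\mathcal X\times\mathcal X$ a maximal coupling $\Phi(x,y,\gamma)$ of the marginals of $\gamma$. It converts $\bar P$ into the kernel $\bar P^\Phi((x,y),\cdot)=\Phi\big(x,y,\bar P((x,y),\cdot)\big)$. The conversion of $\bar P$ into $\bar P_{\mathrm R}$ is an example.

**Proposition 5.** *For every myopic rule $\Phi$ and every $C<2$, there are a finite irreducible aperiodic kernel $P$, a base coupling with $V^*<\infty$, and a starting pair from which $\bar P^\Phi$ has mean meeting time greater than $CV^*$.*

*Proof.* Fix integers $n\ge2$ and $N>n^4$, and let $0<\varepsilon<1/4$. The states are wells $\mathsf w_i$ for $i\in\mathbb Z_n$, together with gates $\mathsf g_i$ and corridors $\mathsf c_{ikl}$ for $i\in\mathbb Z_n\cup\{*\}$, $k\in\mathbb Z_n$ and $1\le l\le N$. The kernel $P$ acts as follows.

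- From $\mathsf w_i$ it stays with probability $1-\varepsilon$, and moves to each of $\mathsf g_i$ and $\mathsf g_*$ with probability $\varepsilon/2$.
- From $\mathsf g_i$ it moves to $\mathsf c_{ikl}$ with $(k,l)$ uniform.
- From $\mathsf c_{ikl}$ it moves to $\mathsf w_{k+s_{il}}$, where the shifts $s_{il}\in\mathbb Z_n$ are chosen below.

Two steps after any gate, the chain is in a uniformly distributed well.

From distinct wells $(\mathsf w_i,\mathsf w_j)$, the base coupling stays with probability $1-\varepsilon$, and moves to each of $(\mathsf g_i,\mathsf g_*)$ and $(\mathsf g_*,\mathsf g_j)$ with probability $\varepsilon/2$. From those pairs it chooses corridors that lead to the same well. From all other pairs of distinct states it moves the chains independently.

Then $V=1/\varepsilon+2$ on pairs of distinct wells. From any pair, both chains are in wells two steps later with probability at least $1-4\varepsilon$. Hence $V^*$ is finite and $V^*\le4+1/\varepsilon+4\varepsilon V^*$, that is,
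$$V^*\le\frac{1+4\varepsilon}{\varepsilon(1-4\varepsilon)}.\tag{7}$$

For distinct $i,j\in\mathbb Z_n$, the base coupling at $(\mathsf g_i,\mathsf g_j)$ does not depend on the shifts, so neither does the output of $\Phi$ there. Let $p_{ij}$ be the probability under this output that the two corridors lead to the same well. Choose the shifts independently and uniformly. Given $(s_{jl})_l$, split $p_{ij}$ according to the index $l$ of the first chain's corridor. This writes it as a sum of $N$ independent terms in $[0,1/N]$, each of mean $1/(nN)$. By Chebyshev's inequality, $p_{ij}>2/n$ has probability at most $n^2/N$. Since $N>n^4$, we can fix shifts for which every $p_{ij}\le2/n$.

Let $S$ be the set of pairs of distinct wells, and run $\bar P^\Phi$ from $(\mathsf w_i,\mathsf w_j)\in S$. By maximality it moves to $(\mathsf g_*,\mathsf g_*)$ with probability $\varepsilon/2$, and otherwise it moves within $\{\mathsf w_i,\mathsf g_i\}\times\{\mathsf w_j,\mathsf g_j\}$. The three pairs of this set other than $(\mathsf w_i,\mathsf w_j)$ have total probability at most $\varepsilon$.

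From $(\mathsf g_i,\mathsf g_j)$ the chains are back in $S$ two steps later with probability at least $1-2/n$. From the other two pairs, the marginal laws alone show that this has probability at least $1-1/n-2\varepsilon$. So each visit to $S$ is the last with conditional probability at most $\varepsilon(1/2+2/n+2\varepsilon)$. All visits to $S$ precede meeting, and so the mean meeting time is at least
$$\frac{2}{\varepsilon(1+4/n+4\varepsilon)}.$$
Comparing with (7), the claim follows for large $n$ and small $\varepsilon$. ∎

## 5 Discussion

For two chains, maximality need not cost anything in meeting time. One can design a coupling for contraction, symmetry or any other purpose, and then make it maximal by a procedure that preserves or improves its meeting time distribution. Existing maximal couplings can lose because of how they pair the residual distributions.

Some limitations remain. Apart from the reflection case in Section 4.1, we control only the expected computing cost. Its variance can be large, as it already is for $\bar P_{\mathrm{MI}}$. Following Gerber and Lee (2020), one can multiply both probabilities in Algorithm 1 by $\theta<1$. The proof of Lemma 1 with $\theta(\mu\wedge\nu)$ in place of $\mu\wedge\nu$ shows that the marginals and (2) are preserved. The number of sweeps then has geometric tails, and the meeting probability is at least $\theta$ times the maximum.

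Squared distances are not preserved, so variance bounds based on second-order contraction (Papp and Power, 2026) do not transfer automatically. We have not run simulations, and it would be useful to measure the effect of relays on the variance of unbiased estimators. Also, the chain in Proposition 5 is not reversible, and we do not know whether the factor two is sharp among MH kernels.

Finally, the result is special to pairs, which is relevant to couplings of several chains (Phan et al., 2026). Suppose three chains have first-step laws equal to the marginals of a uniform choice among $(z,b,b)$, $(c,z,c)$ and $(a,a,z)$. From $z,a,b,c$, let the next state be uniform on $\{1,2,3\}$, $\{4,2,3\}$, $\{1,5,3\}$ and $\{1,2,6\}$ respectively. Starting with this joint choice, all three chains can meet by time two with probability $2/3$. Maximizing the chance that they meet at time one instead puts mass $1/3$ on $(z,z,z)$. Every other outcome then contains two of $a,b,c$, whose transition laws overlap in mass $1/3$, so the probability of meeting by time two is at most $5/9$. How much maximality can cost for many chains is an open question.

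## A Appendix

### A.1 Meeting times of $\bar P_{\mathrm{SQ}}$, $\bar P_{\mathrm C}$ and $\bar P_{\mathrm{MI}}$ on a bimodal target

We prove Proposition 1. Let $\varphi$ be the standard normal density and let $G\sim\mathrm N(0,1)$.

*The standard coupling.* Let $T(u,v)=(-u,v)$. If the current states are mirror images under $T$, then $\bar Q_{\mathrm{MR}}$ gives $y'\in\{x',Tx'\}$. Since $\pi\circ T=\pi$, the two acceptance probabilities are equal. The chains therefore remain mirror images until they meet.

At such a pair $a(x,\cdot)=a(y,\cdot)$, so the meeting density is $f(x,\cdot)\wedge f(y,\cdot)$ and $g=0$. The points of the rectangle whose height is within $1$ of the current height form a set of area at least $2$. On that set the meeting density is at least $e^{-1}\varphi(1)\varphi(2)$. Each step thus produces a meeting with probability at least $2e^{-1}\varphi(1)\varphi(2)>1/105$.

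*Trapping in a mode.* Let $F(v)=1\wedge e^{-v/2}$, regarded as a function of the state. For $0\le v\le L$,
$$(PF-F)(u,v)=\mathbb P(|u+G|\le1)\,I(v),$$
where
$$I(v)=\int\varphi(s)\,1(|v+s|\le L)\,\big(1\wedge e^{|v+s|-v}\big)\big(F(v+s)-F(v)\big)\,\mathrm ds .$$
We compare $I(v)$ with
$$e^{-v/2}\int\varphi(s)(1\wedge e^s)(e^{-s/2}-1)\,\mathrm ds=-\kappa e^{-v/2},\qquad \kappa=\int_0^\infty\varphi(s)(1-e^{-s/2})^2\,\mathrm ds>0 .$$
The integrands agree for $-v\le s\le L-v$. The range $s<-v$ increases the integral by at most $\mathbb P(G>v)\le e^{-v^2/2}$. The range $s>L-v$ increases it by at most
$$e^{-v/2}\,\mathbb P(G>L-v)\le e^{-L/2}\,\mathbb Ee^{G/2}\le2e^{-L/2}.$$

Choose $M_0\ge1$ such that $e^{-v^2/2}\le\kappa e^{-v/2}$ for all $v\ge M_0$, and set $M=M_0+6$. Then $PF\le F+2e^{-L/2}$ at heights $v\ge M_0$, while $F\ge e^{-M_0/2}$ at lower heights. By optional stopping, a chain started at height at least $M-2$ drops below $M_0$ within $t$ steps with probability at most
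$$e^{-2}+2t\,e^{-(L-M_0)/2}.$$
This is less than $1/3$ for $t=t_L:=\lfloor e^{(L-M_0)/2}/12\rfloor$. The same holds at negative heights by symmetry.

*Separation in one step.* Let $B=[\frac12,1]\times[1-M,2-M]$, and consider the event $E=\{X_1\in B,\ Y_1=y\}$. For $z\in B$ we have $q(x,z)>q(y,z)$, and the common acceptance probability $a(z)=a(x,z)=a(y,z)$ lies in $[e^{-2},e^{-1}]$. Under $\bar P_{\mathrm C}$,
$$\mathbb P(E)\ge\int_Bq(y,z)\Big[\Big(1\wedge\frac{a(z)q(x,z)}{q(y,z)}\Big)-a(z)\Big]\mathrm dz>0 .$$
Under $\bar P_{\mathrm{MI}}$,
$$\mathbb P(E)=\frac{r(y)}{D(x,y)}\int_B\big(f(x,z)-f(y,z)\big)\,\mathrm dz\ge\mathbb P\big(|G-\tfrac12|>1\big)\int_Ba(z)\big(q(x,z)-q(y,z)\big)\,\mathrm dz>0 .$$
Neither lower bound depends on $L$. Given $E$, each chain continues marginally according to $P$. By a union bound, with conditional probability at least $1/3$ they stay on opposite sides of $v=0$ for $t_L$ further steps. This proves the proposition. ∎

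### A.2 Finite memory with unbounded mean meeting times

We prove Proposition 3(c). Fix an integer $k$ and put $T_k=\mathbb E(\tau_m\wedge k)$. The process $h^2(X_t)-bt$ is a supermartingale, and $R_j<\tau_m$ whenever $R_j$ is finite. Stopping at $R_j\wedge\tau_m\wedge k$ gives
$$\mathbb E\big[h^2(X_{R_j})\,1(R_j<k)\big]\le h^2(x)+bT_k .$$
By the Cauchy–Schwarz inequality and (6),
$$\mathbb E\big[h(X_{R_j})\,1(R_j<k)\big]\le(m+1)^{-j/2}\big(h(x)+\sqrt{bT_k}\big),$$
and likewise for $Y$.

The time $\tau_m\wedge k$ is at most the total length of the periods that begin at times $R_j<k$. The conditional mean length of such a period is at most $W(X_{R_j},Y_{R_j})$. Since $\sum_{j\ge1}(m+1)^{-j/2}=\epsilon_m$, we obtain
$$T_k\le W(x,y)+\epsilon_m\big(h(x)+h(y)\big)+2\epsilon_m\sqrt{bT_k}.$$
For nonnegative numbers, $s^2\le A+Bs$ implies $s\le\sqrt A+B$. Applying this to $s=\sqrt{T_k}$ and letting $k\to\infty$ completes the proof. ∎
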